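\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{i}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{No Gaussians Required:\\ the Blessing of Dimensionality for Learning Large Mixtures with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that very large mixtures can be learned in high dimension without a parametric model for their components. For every fixed $q$, the centers and weights of a mixture of $n^q$ components in $\R^n$ with smoothed centers are recovered in polynomial time. The noise is unknown and may be polynomially larger than all distances between the centers. It can be the sum of an arbitrary symmetric random vector, which need not have any moments, a skewed linear mixture of independent sources, and a product distribution that changes from one component to the next. For an unknown correlated noise law, even a Gaussian one, the best previous algorithm handled $n$ components.

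Symmetric noise destroys the modulus of the characteristic function but preserves its phase. Our main technique recovers the modulus from the phase by a rank test. We arrange high-order derivatives of the phase in a matrix pencil in which all components contribute to the same eigenvalue, while all unknown terms have small rank.

Two lower bounds complement the algorithm. For large noise, its complexity is within a fixed power of the number of samples needed when the noise is a known Gaussian. Also, the rank condition that we impose on the skewed noise is necessary up to a constant factor.
\end{abstract}

\section{Introduction}

A mixture model is usually fitted in order to find the centers and sizes of hidden subpopulations. The scatter of a subpopulation around its center is a nuisance. Its law is seldom known, and it is often taken to be Gaussian because this makes computation possible.

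The algorithmic theory that began with Dasgupta~\cite{Das} is largely a theory of the Gaussian case. A fixed number of Gaussians can be learned in polynomial time~\cite{BS,MV}, but in the worst case the sample size is exponential in the number $m$ of components~\cite{MV}. Hsu and Kakade~\cite{HK} avoided this for spherical Gaussians in $\R^n$ with linearly independent means. Anderson, Belkin, Goyal, Rademacher and Voss~\cite{ABGRV} and Bhaskara, Charikar, Moitra and Vijayaraghavan~\cite{BCMV} then reached $m=n^q$ generic components for every fixed $q$. The former also showed that generic mixtures are hard in low dimension, so that there is a ``blessing of dimensionality.''

Both results use detailed knowledge of the noise. In~\cite{ABGRV} it is a Gaussian with known covariance, and in~\cite{BCMV} it is a Gaussian with independent coordinates. Without such knowledge the problem is one of \emph{blind deconvolution}. Chen and Rademacher~\cite{CR} solved it for $m=n$ components and any common noise with vanishing first and third moments and finite sixth moment. They use the fact that the third cumulant of the data is then a tensor of rank $m$. For $m=n^q$ one needs cumulants of higher order. These are not tensors of rank $m$: they contain products of lower moments of the centers, including the even moments, which the noise has hidden.

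We show that the blessing of dimensionality survives the loss of this knowledge. Our contributions are the following.
\begin{enumerate}
\item We learn mixtures of $n^q$ components under unknown noise from a large nonparametric class, assuming only a nondegeneracy condition on the centers (Theorem~\ref{thm:main}). Smoothed centers satisfy the condition with overwhelming probability (Theorem~\ref{thm:smooth}).
\item We show that the exponent of the running time is optimal up to an absolute constant, and that the skewed part of the noise cannot be left unrestricted (Theorem~\ref{thm:lower}).
\end{enumerate}

To state the results, fix an integer $q\ge1$ and a scale $R\ge1$. We observe independent copies of
\begin{equation}\label{eq:model}
X=\mu_h+\eta+\xi_h+\zeta\in\R^n .
\end{equation}
Here $h\in[m]$ equals $i$ with probability $w_i\ge w$, the centers satisfy $\norm{\mu_i}\le R$, and $h,\eta,\xi_1,\dots,\xi_m,\zeta$ are independent. The noise terms, any of which may be zero, are as follows.
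\begin{enumerate}
\item[(a)] $\eta$ has the same law as $-\eta$, and $\Pr(\norm{\eta}\le R)\ge3/4$. Nothing else is assumed about it.
\item[(b)] Each $\xi_i$ has independent coordinates with mean zero, and $\E\norm{\xi_i}^{50q}\le R^{50q}$. The $mn$ coordinate laws may all be different.
\item[(c)] $\zeta=\sum_{l=1}^rS_lb_l$, where $r\le m/20$, the $b_l\in\R^n$ are arbitrary nonzero vectors, the $S_l$ are independent scalars with mean zero, and $\E\norm{\zeta}^{50q}\le R^{50q}$.
\end{enumerate}
The algorithm knows none of these laws, and it knows neither $r$ nor the $b_l$. Nondegeneracy is defined in Section~\ref{sec:prelim}. It consists of lower bounds on the singular values of some Khatri--Rao type matrices, and the absence of short integer relations among the centers.

\begin{theorem}[Learning a mixture with unknown noise]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge n_0(q)$ and $n^{1/q}\le m\le n^q$, and let the centers in~\eqref{eq:model} be $\sigma$-nondegenerate. Given $q,m,R,w,\sigma$ and $\epsilon,\delta\in(0,1)$, Algorithm~\ref{alg:main} returns pairs $(\tilde\mu_i,\tilde w_i)$ such that, with probability at least $1-\delta$ and after relabeling, $\norm{\tilde\mu_i-\mu_i}\le\epsilon$ and $|\tilde w_i-w_i|\le\epsilon$ for all $i$. The number of samples and the running time are at most
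\[
\left(\frac{(nR)^q}{w\sigma\epsilon}\right)^{C}\log\frac2\delta .
\]
\end{theorem}

\begin{theorem}[Smoothed centers are nondegenerate]\label{thm:smooth}
Let $n,m$ be as above and $0<\rho\le1$. Suppose the $mn$ coordinates of the centers are independent, each with density at most $1/\rho$. Then the centers are $(\rho/n)^{17q}$-nondegenerate with probability at least $1-\exp(-n^{c})$, where $c=c(q)>0$.
\end{theorem}

Theorem~\ref{thm:smooth} covers arbitrary centers perturbed by $\Normal(0,\rho^2I)$. The weights and noise laws may be chosen by an adversary who has seen the perturbation. The resulting complexity is
\begin{equation}\label{eq:total}
\poly\bigl((nR/\rho)^q,\,1/w,\,1/\epsilon\bigr)\log(2/\delta),
\end{equation}
for a polynomial whose degree does not depend on $q$.

The Gaussian case of~\eqref{eq:model} includes all mixtures with covariances $\Sigma+\Lambda_i$, where $\Sigma\succeq0$ is arbitrary and each $\Lambda_i\succeq0$ is diagonal. It thus contains the models of~\cite{HK,ABGRV,BCMV}. In this case we also recover the unknown covariances (Appendix~\ref{app:cov}).

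\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $q\ge2$, let $m=n^q$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] Let $\rho\le1$ and $R\ge\max(1,2n\rho)$, and draw the centers independently and uniformly from $[0,\rho]^n$. With probability $1-o(1)$ there are two weight vectors with entries at least $1/(2m)$ such that any estimator that reaches accuracy $\rho/(4m)$ with probability $2/3$ on both needs at least $\frac23\bigl(R/(2n\rho)\bigr)^{q+1}$ samples. This holds with a known spherical Gaussian $\eta$ as the only noise.
\item[(ii)] Let the weights be equal, and draw the centers independently from $\Normal(0,\rho^2I)$ with $\rho\le1/(4\sqrt n)$. For every estimator there is a log-concave noise law with mean zero, fixed before the centers are drawn, for which the estimator finds the centers to within $\rho$ with probability at most $1/2+o(1)$. This holds even if it is given the exact law of the data.
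\end{enumerate}
\end{theorem}

When $R/\rho\ge n^2$, the bound~\eqref{eq:total} for the instances in (i) is a fixed power of the lower bound. The noise in (ii) violates the rank condition that our proof derives from (c) by only a constant factor; see Section~\ref{sec:lower}.

We now compare with other work. Location mixtures with an unknown symmetric component were studied by Bordes, Mottelet and Vandekerkhove~\cite{BMV} and Hunter, Wang and Hettmansperger~\cite{HWH}, who treat identifiability for two or three components on the line. The invariance of the phase is the basis of the estimators in~\cite{BV,DH}. Nonparametric mixtures of product distributions are studied in~\cite{HZ,AMR}, and unknown noise with two independent blocks in~\cite{GLL}. These papers concern identifiability and statistical rates, and give no algorithms polynomial in $m$ and $n$.

Among efficient algorithms, those of~\cite{HL,KSS} allow unknown components but need the centers to be far apart compared with the noise. That of~\cite{KKLZ} allows heavy tails and small separation, for a known law with a slowly decaying characteristic function. Gaussians with distinct generic covariances are treated in~\cite{GHK} for $m=O(\sqrt n)$, and the associated decomposition problem for more components in~\cite{GKS,BHKX}. That model is incomparable to ours. To our knowledge~\cite{CR} is the closest earlier result.

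\paragraph{Connection with ICA.}
The Poissonization of~\cite{ABGRV} turns a mixture into an instance of Independent Component Analysis (ICA), whose higher cumulants have rank $m$. It needs the noise law, because fresh noise must be added to each sample. We observe that, in suitable flattenings, the cumulants of the centers already agree with their moments up to an error of rank $o(m)$. The error is not small in norm, so we need a method that only looks at rank. The flattenings, with blocks of mismatched sizes, are borrowed from the circuit lower bounds of Limaye, Srinivasan and Tavenas~\cite{LST}. Rank measures from circuit complexity were used for learning in~\cite{GKS}, and derivatives of the logarithm of the characteristic function in~\cite{GVX}. ICA itself enters our model as a nuisance: the term $\zeta$ is an ICA model, possibly underdetermined, which we never have to solve.

\paragraph{Discussion.}
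In this problem the number of components helps, as well as the dimension. Two components of equal weight cannot be told apart from one component with a different symmetric noise. Our algorithm works because many components outvote the unknown terms. It is not designed to be practical: it uses grid searches, and we have not optimized $C$ or $n_0(q)$. It takes $m$ as input and, outside the Gaussian case, does not estimate the noise laws.

\section{Preliminaries}\label{sec:prelim}

For $\alpha\subseteq[n]$ write $x^\alpha=\prod_{a\in\alpha}x_a$ and $\partial_\alpha=\prod_{a\in\alpha}\partial/\partial t_a$. The imaginary unit is $\I$. Singular values are listed in decreasing order, and $\sigma_{\min}(A)=\sigma_k(A)$ if $A$ has $k$ columns. We use the standard inequalities $|\sigma_j(M+E)-\sigma_j(M)|\le\norm E$ and $\sigma_{\min}(A)\sigma_j(M)\le\sigma_j(AM)\le\norm A\sigma_j(M)$, together with
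\begin{equation}\label{eq:weyl}
\sigma_j(M+E)\ge\sigma_{j+e}(M)\qquad\text{if }\rank E\le e .
\end{equation}
Throughout, $n$ is sufficiently large in terms of $q$. We count arithmetic operations and evaluations of elementary functions at unit cost.

\paragraph{The phase.}
Let $\varphi_i$ be the characteristic function of $\mu_i+\xi_i$. Then $\varphi=\sum_iw_i\varphi_i$ is that of $Y=\mu_h+\xi_h$, and $\varphi_X=\varphi\,\varphi_\zeta\,\varphi_\eta$. We only use points $t$ with $\norm t\le\tau:=1/(100R)$. At these points $\varphi_i$, $\varphi$ and $\varphi_\zeta$ are within $2R\tau=0.02$ of $1$, and
\[
\varphi_\eta(t)=\E\cos\langle t,\eta\rangle\ge\tfrac34\cos(0.01)-\tfrac14>0.49 .
\]
So $|\varphi_X(t)|\ge1/3$, and the \emph{phase}
\[
\theta(t):=\arg\varphi_X(t)=\operatorname{Im}\log\varphi(t)+\operatorname{Im}\log\varphi_\zeta(t)=:\theta_Y(t)+\theta_\zeta(t)
\]
does not depend on $\eta$. In particular $\nabla\theta(0)=\bar\mu:=\sum_iw_i\mu_i$.

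\paragraph{Views and frames.}
Put $p=4q$ and $d=4p+7$, so that $2d\le50q$. Let $s$ be the least integer with $s^{p(p+1)-1/2}\ge m$, and put $D=s^{p(p+1)}$. Then $s\ge n^{1/(qp(p+1))}$. Minimality gives $s^{p(p+1)-1/2}\le2^{p(p+1)}m$, and so
\begin{equation}\label{eq:sizes}
m\sqrt s\le D\le m^{3/2},\qquad D/s\le2^{p(p+1)}m/\sqrt s=o(m).
\end{equation}

A \emph{view} is a family of disjoint blocks of coordinates. A \emph{transversal} of a view is a set with one coordinate from each block. A \emph{frame} consists of four views on disjoint coordinates, with the following block sizes:
\begin{center}
\begin{tabular}{ll}
$U_1$: & $p+1$ blocks of size $s^p$,\\
$U_2$: & $p-1$ blocks of size $s^p$ and one of size $s^{2p}$,\\
$V_1$: & $p$ blocks of size $s^{p+1}$,\\
$V_2$: & $p-2$ blocks of size $s^{p+1}$ and one of size $s^{2p+2}$.
\end{tabular}
\end{center}
Each of these views has exactly $D$ transversals. Every block has size at most $D^{2/p}\le n^{3/4}$, so we can fix $d+1$ disjoint frames in $[n]$. Any set of at most $d$ coordinates is disjoint from one of them.

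For a view $V$, let $F_V$ be the $D\times m$ matrix with entries $\mu_i^\alpha$, where $\alpha$ runs over the transversals of $V$. For a frame, the \emph{phase matrix} is the $2D\times2D$ matrix
\[
\Theta(t)=\bigl(\partial_{\alpha\cup\beta}\theta(t)\bigr)_{\alpha,\beta},
\]
where $\alpha$ runs over the transversals of $U_1$ and of $U_2$, and $\beta$ over those of $V_1$ and of $V_2$. It splits as $\Theta=\Theta_Y+\Theta_\zeta$.

\paragraph{Nondegeneracy.}
Fix also a partition of $[n]$ into four \emph{quarters}, each of size at least $\lfloor n/4\rfloor$. For a quarter $J$, let $H_J$ be the matrix with entries $(\mu_i-\mu_j)^\alpha$. Its rows are indexed by the sets $\alpha\subseteq J$ with $1\le|\alpha|\le2p+3$, and its $K=m(m-1)$ columns by the ordered pairs $i\ne j$.

\begin{definition}\label{def:nd}
For $0<\sigma\le1$, the centers are \emph{$\sigma$-nondegenerate} if
\begin{enumerate}
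\item[(N1)] $\sigma_{\min}(F_V)\ge\sigma$ for every view $V$ of the fixed frames;
\item[(N2)] $\sigma_{\min}(H_J)\ge\sigma$ for every quarter $J$;
\item[(N3)] there is a coordinate $a$ such that $|\sum_ic_i\mu_{ia}|\ge\sigma$ for all nonzero $c\in\mathbb Z^m$ with $\norm c_1\le6$.
\end{enumerate}
\end{definition}

\paragraph{Precision.}
Let $\Gamma=(nR)^q/(w\sigma)$. From now on $\poly$ denotes a polynomial of absolute degree. Constants depending only on $q$ are at most $n$, so every quantity of size $(nR)^{O(q)}$ is at most $\poly(\Gamma)$.

Call a quantity \emph{estimable} if, for every $\gamma\in(0,1)$, it can be computed to within $\gamma$ in time $\poly(\Gamma/\gamma)$ from the values of $\theta$ at $\poly(\Gamma/\gamma)$ points of the ball $\norm t\le\tau$. The points must be fixed in advance, and each value may have an arbitrary error of size $1/\poly(\Gamma/\gamma)$. The entries of $\Theta(t)$ for $\norm t\le\tau/2$, and the vector $\bar\mu$, are estimable by finite differences (Appendix~\ref{app:diff}).

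\section{Learning the centers from the phase: The basic idea}\label{sec:idea}

Suppose for the moment that $\xi_i=0$ and $\zeta=0$, so that $\varphi(t)=\sum_iw_ie^{\I\langle\mu_i,t\rangle}$. If we knew $\varphi$ near the origin, we would know the moments of the centers and could use tensor decomposition. We know $\arg\varphi$. What is missing is $|\varphi|$.

\paragraph{The logarithm is almost linear.}
By the chain rule, $\partial_{\alpha\cup\beta}\log\varphi$ equals $\partial_{\alpha\cup\beta}\varphi/\varphi$ plus products of lower derivatives. As a matrix in $(\alpha,\beta)$, each product is a Kronecker product. The block sizes were chosen so that none of its factors is square, which forces its rank to be at most $D/s=o(m)$. Thus, up to rank $o(m)$, the matrix $\Theta(t)$ is a sum of $2m$ fixed rank-one matrices, with coefficients
\[
z_i(t)=\varphi_i(t)/\varphi(t)\qquad\text{and}\qquad\overline{z_i(t)} .
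\]

\paragraph{All components share an eigenvalue.}
A perturbation of rank one can move every simple eigenvalue of a pencil, so we cannot extract the $z_i(t)$ by simultaneous diagonalization. But an eigenvalue of multiplicity $m$ survives every perturbation of rank less than $m$. If $t$ and $t'$ have disjoint supports, then $\varphi_i(t+t')=\varphi_i(t)\varphi_i(t')$. Hence
\begin{equation}\label{eq:kappa}
\frac{z_i(t+t')}{z_i(t)z_i(t')}=\kappa(t,t'):=\frac{\varphi(t)\varphi(t')}{\varphi(t+t')}\qquad\text{for every }i .
\end{equation}
As a result, the rank of
\begin{equation}\label{eq:pencil}
P(\lambda)=\begin{pmatrix}\Theta(t+t')&\lambda\,\Theta(t)\\ \Theta(t')&\Theta(0)\end{pmatrix}
\end{equation}
falls from about $4m$ to at most about $3m$ exactly when $\lambda\in\{\kappa,\bar\kappa\}$. A search over $\lambda$ gives $|\kappa|$.

\paragraph{The full model.}
The same argument applies with the $\xi_i$ present, provided $t$ and $t'$ vanish on the frame. The term $\zeta$ only adds another error of small rank. It does corrupt the phase, so we continue from the modulus alone. The values $|\kappa|$ give the multilinear moments of the differences $\mu_i-\mu_j$. These determine the differences, and the differences determine the centers up to translation and reflection. The vector $\bar\mu$ fixes the translation, and a second rank test fixes the reflection.

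\floatname{algorithm}{Subroutine}
\begin{algorithm}[tb]
\caption{From phase to modulus}\label{sub:mod}
\begin{algorithmic}[1]
\REQUIRE Points $t,t'$ with disjoint supports of total size at most $d$, and $\norm{t+t'}\le\tau/2$.
\ENSURE An estimate of $|\kappa(t,t')|$.
\STATE Choose a frame on which $t$ and $t'$ vanish.
\STATE Estimate $\Theta$ at $0,t,t',t+t'$ by finite differences of the empirical phase.
\STATE Find the point $\hat\lambda$ of a fine grid in $\{\lambda\in\mathbb C:|\lambda|\le2\}$ that minimizes $\sigma_{\lceil3.5m\rceil}(P(\lambda))$.
\RETURN $|\hat\lambda|$.
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Algorithm}
\begin{algorithm}[tb]
\caption{Learn the centers and weights}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples of $X$ and the parameters $q,m,R,w,\sigma,\epsilon,\delta$.
\ENSURE Estimates of the pairs $(\mu_i,w_i)$.
\STATE Use Subroutine~\ref{sub:mod} to estimate $\mathfrak m_\alpha=\sum_{i\ne j}w_iw_j(\mu_i-\mu_j)^\alpha$ for all $1\le|\alpha|\le d$ (Lemma~\ref{lem:moments}).
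\STATE From these and $\bar\mu$, compute two candidates: the weighted centers and their reflection about $\bar\mu$, in unknown order (Lemma~\ref{lem:centers}).
\STATE Using the first frame, compute the phase matrix $\Theta'(0)$ of each candidate.
\RETURN the candidate for which $\sigma_m(\Theta(0)-\Theta'(0))$ is smaller.
\end{algorithmic}
\end{algorithm}

\section{Correctness of the Algorithm}\label{sec:correct}

Fix a frame. Define the $2D\times2m$ matrices
\[
A=\begin{pmatrix}\I F_{U_1}&-\I F_{U_1}\\ F_{U_2}&F_{U_2}\end{pmatrix},\qquad
B=\begin{pmatrix}F_{V_1}&F_{V_1}\\ -\I F_{V_2}&\I F_{V_2}\end{pmatrix},
\]
and the diagonal matrices
\[
W=\tfrac1{2\I}\diag(w_1,\dots,w_m,-w_1,\dots,-w_m),\qquad
Z(t)=\diag\bigl(z_1(t),\dots,z_m(t),\overline{z_1(t)},\dots,\overline{z_m(t)}\bigr).
\]
The matrix $A$ is $\sqrt2\diag(F_{U_1},F_{U_2})$ times a unitary matrix, and similarly for $B$. So under (N1),
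\begin{equation}\label{eq:AB}
\sigma_{\min}(AW)\,\sigma_{\min}(B)\ge\sqrt2\sigma\cdot\frac w2\cdot\sqrt2\sigma=w\sigma^2 .
\end{equation}

\begin{lemma}[Structure of the phase matrix]\label{lem:structure}
If $\norm t\le\tau$ and $t$ vanishes on the frame, then
\[
\rank\bigl(\Theta_Y(t)-AWZ(t)B^\top\bigr)\le m/100\qquad\text{and}\qquad\rank\Theta_\zeta(t)\le m/10 .
\]
\end{lemma}

\begin{proof}
Fix $U\in\{U_1,U_2\}$ and $V\in\{V_1,V_2\}$. Together they have at most $L=2p+1$ blocks. For transversals $\alpha$ of $U$ and $\beta$ of $V$, the chain rule gives
\begin{equation}\label{eq:faa}
\partial_{\alpha\cup\beta}\log\varphi(t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{G\in\pi}\frac{\partial_{(\alpha\cup\beta)|_G}\,\varphi(t)}{\varphi(t)} .
\end{equation}
Here $\pi$ runs over the partitions of the set of blocks, and $(\alpha\cup\beta)|_G$ is the set of coordinates chosen from the blocks in $G$.

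Consider a partition with at least two parts. As a $D\times D$ matrix, its term is a scalar multiple of a Kronecker product with one factor for each $G\in\pi$, up to reordering rows and columns. The factor for $G$ has size $a_G\times b_G$, where $a_G$ and $b_G$ are the products of the sizes of the $U$-blocks and of the $V$-blocks in $G$. Thus
\[
a_G=s^{px},\qquad b_G=s^{(p+1)y}
\]
for integers $0\le x\le p+1$ and $0\le y\le p$. Since $p$ and $p+1$ are coprime, $a_G=b_G$ forces $(x,y)=(0,0)$ or $(p+1,p)$. That would mean that $G$ is empty or contains all the blocks. Hence $a_G\ne b_G$ for every $G\in\pi$. As $\prod_Ga_G=\prod_Gb_G=D$, some part has $b_G<a_G$, and therefore $b_G\le a_G/s$. The rank of the term is then at most $\prod_G\min(a_G,b_G)\le D/s$.

Taking imaginary parts at most doubles the rank. There are at most $L^L$ partitions and four pairs $(U,V)$. So these terms contribute to $\Theta_Y(t)$ a matrix of rank at most $8L^LD/s$, which is at most $m/100$ by~\eqref{eq:sizes}.

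It remains to consider the partition with one part. The function $\varphi_i$ is a product of functions of single coordinates. The factor for coordinate $a$ has value $1$ and derivative $\I\mu_{ia}$ at $0$. Since $t$ vanishes on $\alpha\cup\beta$,
\begin{equation}\label{eq:onepart}
\frac{\partial_{\alpha\cup\beta}\varphi(t)}{\varphi(t)}=\sum_iw_iz_i(t)\,\I^{|\alpha|+|\beta|}\mu_i^\alpha\mu_i^\beta .
\end{equation}
The views $U_1,U_2,V_1,V_2$ have $p+1,p,p,p-1$ blocks, and $4\mid p$. The corresponding powers of $\I$ are $\I,1,1,-\I$. Therefore the imaginary part of~\eqref{eq:onepart} is the $(\alpha,\beta)$ entry of $AWZ(t)B^\top$.

Finally, independence of the $S_l$ gives $\theta_\zeta(t)=\sum_l\psi_l(\langle b_l,t\rangle)$, where $\psi_l$ is the phase of $S_l$. The $l$th summand contributes the entries $\psi_l^{(|\alpha|+|\beta|)}(\langle b_l,t\rangle)\,b_l^\alpha b_l^\beta$. This matrix has rank at most one on the rows of $U_1$, and likewise on the rows of $U_2$. So $\rank\Theta_\zeta(t)\le2r\le m/10$.
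\end{proof}

For the rest of this section the centers are $\sigma$-nondegenerate.

\begin{lemma}[The rank test]\label{lem:test}
Let $t,t'$ have disjoint supports and vanish on the frame, with $\norm{t+t'}\le\tau/2$. Put $\kappa=\kappa(t,t')$ and $k=\lceil3.5m\rceil$. Then $\sigma_k(P(\kappa))=0$, and
\[
\sigma_k(P(\lambda))\ge\frac{w\sigma^2}4\,\bigl||\lambda|-|\kappa|\bigr|\qquad\text{for all }|\lambda|\le2 .
\]
Consequently $|\kappa|$ is estimable, by Subroutine~\ref{sub:mod}.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:structure} to the four blocks of~\eqref{eq:pencil}. Since $Z(0)=I$, the matrix $P(\lambda)$ differs by a matrix of rank at most $4\cdot0.11m=0.44m$ from
\[
P_0(\lambda)=\begin{pmatrix}AW&0\\0&AW\end{pmatrix}
\begin{pmatrix}Z(t+t')&\lambda Z(t)\\Z(t')&I\end{pmatrix}
\begin{pmatrix}B&0\\0&B\end{pmatrix}^{\!\top}.
\]
The middle factor is the direct sum of the $m$ matrices
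\[
\begin{pmatrix}z_i(t+t')&\lambda z_i(t)\\z_i(t')&1\end{pmatrix}
\]
and of the $m$ matrices obtained by replacing $z_i$ with $\overline{z_i}$. By~\eqref{eq:kappa}, their determinants are $(\kappa-\lambda)z_i(t)z_i(t')$ and $(\bar\kappa-\lambda)\overline{z_i(t)z_i(t')}$.

At $\lambda=\kappa$ the first $m$ determinants vanish. Thus $\rank P(\kappa)\le3m+0.44m<k$.

All the values $|z_i(\cdot)|$ lie in $[0.96,1.05]$, and $|\kappa|\in[0.9,1.1]$. For $|\lambda|\le2$, each $2\times2$ matrix has norm at most $3$. Its least singular value is therefore at least a third of the modulus of its determinant, hence at least $\frac14\bigl||\lambda|-|\kappa|\bigr|$. Since $k+0.44m\le4m$, inequalities~\eqref{eq:weyl} and~\eqref{eq:AB} give
\[
\sigma_k(P(\lambda))\ge\sigma_{4m}(P_0(\lambda))\ge\frac{w\sigma^2}4\,\bigl||\lambda|-|\kappa|\bigr| .
\]

For the last claim, take a grid that comes within $\gamma$ of every point of the disc, and compute $\sigma_k(P(\lambda))$ to within $\gamma$ at its $O(\gamma^{-2})$ points. At the grid point nearest to $\kappa$ the true value is at most $\gamma\norm{\Theta(t)}$. So at the minimizer $\hat\lambda$ the true value is at most $\gamma(\norm{\Theta(t)}+2)$. As $\norm{\Theta(t)}\le\poly(\Gamma)$, we obtain $\bigl||\hat\lambda|-|\kappa|\bigr|\le\gamma\poly(\Gamma)$.
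\end{proof}

\begin{lemma}\label{lem:moments}
For $1\le|\alpha|\le d$, the moment $\mathfrak m_\alpha=\sum_{i\ne j}w_iw_j(\mu_i-\mu_j)^\alpha$ is estimable.
\end{lemma}

\begin{proof}
Choose a frame disjoint from $\alpha$. For $t$ supported in $\alpha$ define
\[
\Psi_\alpha(t)=|\varphi(t)|^2\prod_{a\in\alpha}|\varphi(t_ae_a)|^{-2},
\]
where $e_a$ is the $a$th basis vector. Splitting off one coordinate of $t$ at a time writes $\Psi_\alpha(t)$ as a product of $|\alpha|-1$ numbers of the form $|\kappa|^{-2}$. By Lemma~\ref{lem:test} it is estimable for $\norm t\le\tau/2$. By finite differences (Appendix~\ref{app:diff}), so is $\partial_\alpha\Psi_\alpha(0)$.

Each factor $|\varphi(t_ae_a)|^{-2}$ is even in $t_a$ and equals $1$ at $0$. Hence $\partial_\alpha\Psi_\alpha(0)=\partial_\alpha|\varphi|^2(0)$. Now $|\varphi|^2$ is the characteristic function of $Y-Y'$, where $Y'$ is an independent copy of $Y$. Given that their labels are $i$ and $j$, the vector $Y-Y'$ has independent coordinates and mean $\mu_i-\mu_j$. Therefore $\partial_\alpha|\varphi|^2(0)=\I^{|\alpha|}\E(Y-Y')^\alpha=\I^{|\alpha|}\mathfrak m_\alpha$.
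\end{proof}

The noise has now disappeared. The next step uses standard ideas, and its proof is in Appendix~\ref{app:centers}.

\begin{lemma}\label{lem:centers}
The unordered pair of weighted sets $\{(\mu_i,w_i)\}_{i\le m}$ and $\{(2\bar\mu-\mu_i,w_i)\}_{i\le m}$ is estimable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard each candidate of Lemma~\ref{lem:centers} as a discrete distribution, and let $\Theta'(0)$ be its phase matrix at $0$. By~\eqref{eq:faa}, the entries are explicit polynomials in its multilinear moments. They are $\poly(\Gamma)$-Lipschitz in its points and weights, so they are estimable.

The true candidate has the same multilinear moments as $Y$. So $\Theta'(0)=\Theta_Y(0)$, and $\Theta(0)-\Theta'(0)=\Theta_\zeta(0)$ has $m$th singular value zero. Reflection negates the phase up to a linear function, so the other candidate has $\Theta'(0)=-\Theta_Y(0)$. For it, $\Theta(0)-\Theta'(0)$ differs from $2AWB^\top$ by a matrix of rank at most $0.12m$. By~\eqref{eq:weyl} and~\eqref{eq:AB}, its $m$th singular value is at least $\sigma_{2m}(2AWB^\top)\ge2w\sigma^2$. The last step of the algorithm therefore selects the true candidate, and $\{(\mu_i,w_i)\}$ is estimable.

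It remains to supply the values of $\theta$ at $\poly(\Gamma/\epsilon)$ fixed points, to within $1/\poly(\Gamma/\epsilon)$. We use the argument of the sample average of $e^{\I\langle t,X\rangle}$. The summands have modulus one, while $|\varphi_X(t)|\ge1/3$ and $|\theta(t)|\le0.1$. By Hoeffding's inequality and a union bound, $\poly(\Gamma/\epsilon)\log(2/\delta)$ samples suffice.
\end{proof}

\section{Smoothed Analysis}\label{sec:smooth}

We use the leave-one-out bound~\cite{RV}, as in~\cite{ABGRV,BCMV}: if each of the $k$ columns of a matrix is at distance at least $\gamma$ from the span of the others, then $\sigma_{\min}\ge\gamma/\sqrt k$. Bounds of the type (N1) are well known~\cite{BCMV,ADMPSV}. We give a short proof that also handles (N2), where the columns are dependent. Put $u=\rho/n$.

\begin{lemma}\label{lem:anti}
Let $Q$ be a multilinear polynomial of degree $\ell$ in independent variables with densities at most $1/\rho$. If some monomial of degree $\ell$ has coefficient $c\ne0$, then $\Pr(|Q|<|c|u^\ell)\le2\ell/n$.
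\end{lemma}

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. Write $Q=x_aQ_1+Q_0$, where $x_a$ occurs in the given monomial and $Q_0,Q_1$ do not involve $x_a$. Except with probability $2(\ell-1)/n$, we have $|Q_1|\ge|c|u^{\ell-1}$. In that case the event $|Q|<|c|u^\ell$ confines $x_a$ to an interval of length at most $2u$, which has probability at most $2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
\emph{(N1).} Fix a view $V$ and a column $i$, and condition on all centers except $\mu_i$. Let $N=\lfloor s^{1/(2p+2)}/2\rfloor$. Split each block into $N$ pieces, each holding at least a $1/(2N)$ fraction of the block. For $g\in[N]$, consider the transversals that use the $g$th piece of every block. There are at least $D/(2N)^{p+1}\ge D/\sqrt s\ge m$ of them. So there is a unit vector $y_g$, supported on these rows, that is orthogonal to the other $m-1$ columns of $F_V$.

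The inner product of $y_g$ with column $i$ is a homogeneous multilinear polynomial in $\mu_i$. It has degree at most $p+1$ and a coefficient of modulus at least $D^{-1/2}$. By Lemma~\ref{lem:anti}, its modulus is at least $D^{-1/2}u^{p+1}$ with probability at least $1/2$. Different $g$ involve disjoint coordinates, so these events are independent. Except with probability $m2^{-N}$, therefore,
\[
\sigma_{\min}(F_V)\ge(mD)^{-1/2}u^{p+1}\ge m^{-2}u^{p+1}\ge u^{6q+1}.
\]

\emph{(N2).} Fix a quarter $J$ and a pair $i\ne j$, and put $v=\mu_i-\mu_j$. Choose three groups of $N'=\lfloor\sqrt n/20\rfloor$ subsets of $J$, all disjoint and of size $\lceil\sqrt n\rceil$. Each subset carries $\binom{\lceil\sqrt n\rceil}{4q+1}>m^2$ multilinear monomials of degree $p+1$.

Condition on all centers except $\mu_i$. On each subset of the first group, choose a homogeneous multilinear polynomial of degree $p+1$, with unit coefficient vector, that vanishes at all differences not involving $i$. It has a coefficient of modulus at least $n^{-(p+1)/2}$. As above, except with probability $2^{-N'}$, one of these polynomials $Q$ satisfies $|Q(v)|\ge n^{-(p+1)/2}u^{p+1}$. The same argument with $j$ in place of $i$ gives a polynomial $Q'$ on the second group. Except with probability $2^{-N'}$, the third group contains a coordinate $a$ with $|v_a|\ge u$. Consider
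\[
Q(x)\,Q'(x)\,\frac{x_a+v_a}{\sqrt{1+v_a^2}} .
\]
The three factors use disjoint variables. So this polynomial is multilinear of degree $2p+3$, with no constant term and with unit coefficient vector. It vanishes at every difference other than $v$, the last factor taking care of $-v$. At $v$ its modulus is at least $n^{-(p+1)}u^{2p+3}\ge u^{3p+4}$. Except with probability $3m^22^{-N'}$, therefore, $\sigma_{\min}(H_J)\ge u^{3p+4}/m\ge u^{13q+4}$.

\emph{(N3).} There are at most $(2m+1)^6$ vectors $c$ to consider, and each sum $\sum_ic_i\mu_{ia}$ has density at most $1/\rho$. With $\sigma=u^{17q}$, a given coordinate fails with probability at most $2(2m+1)^6\sigma/\rho\le1/2$. The $n$ coordinates are independent, so all fail with probability at most $2^{-n}$.

All three lower bounds are at least $u^{17q}$. Since $N$ and $N'$ are at least positive powers of $n$, a union bound over the views and quarters completes the proof.
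\end{proof}

\section{The limits of the blessing}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
This is a moment matching argument. Let $\eta\sim\Normal(0,v^2I)$ with $v=R/(2\sqrt n)$, which satisfies (a) by Markov's inequality. The points $y_i=\mu_i/v$ have norm at most $b:=2n\rho/R\le1$. Since $m>\binom{n+q}{q}$, there is $c\in\R^m$ with $\norm c_\infty=1/(2m)$ and $\sum_ic_iy_i^{\otimes\ell}=0$ for $0\le\ell\le q$. Take the weights $w_i^\pm=1/m\pm c_i$.

With $g\sim\Normal(0,I)$, the total variation distance between the two mixtures is $\E\bigl|\sum_ic_ie^{\langle y_i,g\rangle-\norm{y_i}^2/2}\bigr|$. Its square is at most
\[
\sum_{i,j}c_ic_je^{\langle y_i,y_j\rangle}=\sum_{\ell>q}\frac1{\ell!}\Bigl\lVert\sum_ic_iy_i^{\otimes\ell}\Bigr\rVert^2\le\frac{b^{2q+2}}4 .
\]
By Hoeffding's inequality, with probability $1-o(1)$ the centers are pairwise at least $\rho$ apart. One weight differs by $1/m$ between the two mixtures, so no output has accuracy $\rho/(4m)$ for both. An estimator that succeeds on both with $N$ samples thus requires $Nb^{q+1}/2\ge1/3$.
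\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\nu$ be the uniform distribution on the points $\mu_i-\bar\mu$. As the centers are i.i.d.\ Gaussian, $\nu$ is independent of $\bar\mu$. Let $\nu'$ be an independent copy of $\nu$, and use the noise law $\nu'*\Normal(0,I)$. The data then have law
\[
\delta_{\bar\mu}*\nu*\nu'*\Normal(0,I),
\]
which is unchanged when $\nu$ and $\nu'$ are exchanged. With probability $1-o(1)$, every atom of $\nu$ is more than $2\rho$ away from every atom of $\nu'$. On this event no output is correct both before and after the exchange. So the success probability, averaged over $\nu'$, is at most $1/2+o(1)$.

With probability $1-o(1)$, $\nu'$ is supported in the ball of radius $1/2$. We may therefore fix such a $\nu'$ for which the success probability is at most $1/2+o(1)$. The Hessian of the negative log-density of $\nu'*\Normal(0,I)$ is $I$ minus the covariance of a reweighting of $\nu'$. It is thus at least $\frac34I$, and the noise is log-concave.
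\end{proof}

Apart from its mean and its moment bound, the proof of Theorem~\ref{thm:main} uses only one property of $\zeta$, namely $\rank\Theta_\zeta(t)\le m/10$ for $t$ vanishing on the frame. The theorem therefore holds for every $\zeta$ with these properties. By Lemma~\ref{lem:structure}, the noise just constructed has phase matrices of rank at most $2.01m$. So the problem is solvable in polynomial time when this rank is at most $m/10$, and cannot be solved in general when rank $2.01m$ is allowed.

\appendix

\section{Details for the Proof of Theorem~\ref{thm:main}}

\subsection{Finite Differences}\label{app:diff}

\begin{lemma}\label{lem:fd}
Let $|\alpha|\le d$, and let $f$ be a $C^{2d}$ function on the ball of radius $\tau/2$ about $t$, in the coordinate directions $\alpha$. Suppose its partial derivatives of order $2d$ are bounded there by $\Lambda\ge1$, and let $\gamma\le(\tau/(4d^2))^{2d}$. From the values of $f$ at $(2d)^{|\alpha|}$ fixed points, each known to within $\gamma$, one can compute $\partial_\alpha f(t)$ to within $C_d\Lambda\sqrt\gamma$.
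\end{lemma}

\begin{proof}
By Lagrange interpolation there are constants $c_0,\dots,c_{2d-1}$ with $\sum_jc_jQ(j)=Q'(0)$ for all univariate polynomials $Q$ of degree less than $2d$. With step $\varsigma=\gamma^{1/(2d)}$, use the rule
\[
\varsigma^{-|\alpha|}\sum_{g\in\{0,\dots,2d-1\}^\alpha}\Bigl(\prod_{a\in\alpha}c_{g_a}\Bigr)f(t+\varsigma g).
\]
All its points are within $2d^{3/2}\varsigma\le\tau/2$ of $t$. The rule is exact on the Taylor polynomial of $f$ of degree $2d-1$. The Taylor remainder and the input errors together contribute $O_d\bigl((\Lambda\varsigma^{2d}+\gamma)\varsigma^{-d}\bigr)=O_d(\Lambda\sqrt\gamma)$.
\end{proof}

By the moment assumptions, the partial derivatives of $\varphi$ and $\varphi_\zeta$ of order $j\le2d$ are bounded by $(2R)^j$. Both functions are within $0.02$ of $1$ on the ball of radius $\tau$. So the partial derivatives of $\theta$ and of $\Psi_\alpha$ of order at most $2d$ are $O_q(R^{2d})\le\poly(\Gamma)$ there. Also $(4d^2/\tau)^{2d}\le\poly(\Gamma)$. This justifies both uses of finite differences, each with a polynomial loss of absolute degree.

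\subsection{Proof of Lemma~\ref{lem:centers}}\label{app:centers}

By (N3) the $K$ vectors $\mu_i-\mu_j$, $i\ne j$, are distinct and nonzero. We call them the \emph{differences}. Steps 1 and 2 recover them by a variant of simultaneous diagonalization~\cite{LRA}. Step 3 is the easy case, with no coincidences, of the turnpike problem~\cite{SSL}.

\paragraph{Step 1: Planar projections.}
Fix coordinates $a,b$, possibly equal, and two different quarters $J,J'$ containing neither. Let $\alpha$ and $\beta$ run over the row indices of $H_J$ and $H_{J'}$. Since $2(2p+3)+1=d$, Lemma~\ref{lem:moments} shows that the matrices
\[
M_0=(\mathfrak m_{\alpha\cup\beta})=H_J\Omega H_{J'}^\top,\qquad
M_a=(\mathfrak m_{\alpha\cup\beta\cup\{a\}})=H_J\Omega\Delta_aH_{J'}^\top
\]
are estimable, and likewise $M_b$. Here $\Omega=\diag(w_iw_j)$ and $\Delta_a=\diag(\mu_{ia}-\mu_{ja})$. Define
\[
f(x,y)=\sigma_K\begin{pmatrix}M_a-xM_0\\M_b-yM_0\end{pmatrix}
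=\sigma_K\left(\begin{pmatrix}H_J\Omega&0\\0&H_J\Omega\end{pmatrix}
\begin{pmatrix}\Delta_a-xI\\ \Delta_b-yI\end{pmatrix}H_{J'}^\top\right).
\]
Let $\Pi_{ab}\subseteq[-2R,2R]^2$ be the projection of the differences to the coordinates $(a,b)$. The middle factor has orthogonal columns, whose norms are the distances from $(x,y)$ to the projected differences. By (N2),
\[
w^2\sigma^2\dist((x,y),\Pi_{ab})\le f(x,y)\le\Lambda\dist((x,y),\Pi_{ab})
\]
for a known $\Lambda=\poly(\Gamma)$. Take a grid that comes within $\gamma'/\Lambda$ of every point of the square. Evaluate $f$ on it to within $\gamma'$, and keep the points with value at most $2\gamma'$. Every point of $\Pi_{ab}$ is within $\gamma'/\Lambda$ of a kept point. Every kept point is within $3\gamma'/(w^2\sigma^2)$ of $\Pi_{ab}$. So for any $\gamma\le\sigma/10$ we obtain, at cost $\poly(\Gamma/\gamma)$, finite sets $\tilde\Pi_{ab}$ within Hausdorff distance $\gamma$ of the $\Pi_{ab}$.

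\paragraph{Step 2: The differences and their weights.}
Find a coordinate $a$ for which the first entries of the points of $\tilde\Pi_{aa}$ include $K$ numbers $x_1,\dots,x_K$ that are pairwise at least $0.8\sigma$ apart. This can be checked greedily after sorting, and the coordinate in (N3) passes the check. Each $x_l$ is within $\gamma$ of the $a$th coordinate of some difference $v_l$. The $a$th coordinates of $v_1,\dots,v_K$ are then at least $0.6\sigma$ apart. In particular the $v_l$ are all the differences.

For each $l$ and $b$, choose a point of $\tilde\Pi_{ab}$ whose first entry is within $2\gamma$ of $x_l$; one exists near the projection of $v_l$. The chosen point is within $\gamma$ of the projection of a difference whose $a$th coordinate is within $4\gamma<0.6\sigma$ of that of $v_l$. That difference must be $v_l$. We thus obtain every coordinate of every difference to within $\gamma$.

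The weights $\omega=(w_iw_j)$ of the differences solve $H_J\omega=(\mathfrak m_\alpha)$. We now know both the matrix and the right side to any inverse polynomial accuracy. By (N2), least squares recovers $\omega$ with a $\poly(\Gamma)$ loss in accuracy.

\paragraph{Step 3: The centers.}
Let $\mathcal D$ consist of the differences and $0$. For $x,y,z\in\mathcal D$ we have $x-y-z=\sum_ic_i\mu_i$ for an integer vector $c$ with $\norm c_1\le6$. By (N3), either $c=0$ or some coordinate of $x-y-z$ has modulus at least $\sigma$. So the relation $x-y=z$ holds only when it holds formally, and our estimates decide it exactly. For a difference $x$ we can therefore identify $\mathcal S(x)=\{y\in\mathcal D:x-y\in\mathcal D\}$, and
\[
\mathcal S(\mu_j-\mu_k)=\{\mu_i-\mu_k:i\in[m]\}\cup\{\mu_j-\mu_i:i\in[m]\}.
\]
Take any difference $x=\mu_j-\mu_k$ and any $x'\in\mathcal S(x)\setminus\{0,x\}$. Then $x'=\mu_l-\mu_k$ or $x'=\mu_j-\mu_l$ for some $l\notin\{j,k\}$. In the first case $\mathcal S(x)\cap\mathcal S(x')=\{\mu_i-\mu_k:i\in[m]\}$, and in the second the intersection is $\{\mu_j-\mu_i:i\in[m]\}$. Either way we obtain points $y_1,\dots,y_m$ that equal the centers up to a common translation and a common sign.

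The difference $y_i-y_j$ has weight $\omega_{ij}=w_iw_j\ge w^2$. So $w_i=\sqrt{\omega_{ij}\omega_{il}/\omega_{jl}}$, for any distinct $i,j,l$, is estimable. With $\bar y=\sum_iw_iy_i$, the two candidates are $\{(\bar\mu\pm(y_i-\bar y),w_i)\}_{i\le m}$. \qed

\section{Recovery of Gaussian Covariances}\label{app:cov}

Let $\eta\sim\Normal(0,\Sigma)$, $\xi_i\sim\Normal(0,\Lambda_i)$ and $\zeta=0$. We recover the matrices $\Sigma+\Lambda_i$ to within $\epsilon$, with complexity of the same form as in Theorem~\ref{thm:main}. First run Algorithm~\ref{alg:main} with accuracy $1/\poly(\Gamma/\epsilon)$. Estimate the moments of $X$ of order at most $p+3$ to the same accuracy, by medians of sample means.

For $a\ne b$ we have $\Sigma_{ab}=\E X_aX_b-\sum_iw_i\mu_{ia}\mu_{ib}$. This gives the off-diagonal part $\Sigma^\circ$ that all the covariances share. Let $v_{ia}=(\Sigma+\Lambda_i)_{aa}$. Then
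\[
G(t):=e^{t^\top\Sigma^\circ t/2}\varphi_X(t)=\sum_iw_i\prod_a\exp\bigl(\I\mu_{ia}t_a-v_{ia}t_a^2/2\bigr).
\]
Fix $a$ and a view $V$ that does not contain it. For every transversal $\alpha$ of $V$,
\[
\partial_a^2\partial_\alpha G(0)=-\I^{|\alpha|}\sum_i\mu_i^\alpha\,w_i(\mu_{ia}^2+v_{ia}).
\]
The left side is an explicit polynomial in $\Sigma^\circ$ and the estimated moments. This is a linear system with matrix $F_V$ in the unknowns $w_i(\mu_{ia}^2+v_{ia})$. By (N1) and $w_i\ge w$, it determines the $v_{ia}$ with a $\poly(\Gamma)$ loss in accuracy.

\end{document}
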